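# Per-Vertex Approximations for Weighted Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted correlation clustering when the cost of every single vertex must be small. The cost of a vertex is its difference weight to its own cluster plus its similarity weight to the other clusters. We prove two results.

- **Probability constraints.** Every feasible solution of the standard linear program can be rounded so that each vertex pays at most $13/4$ times its fractional cost. A deterministic polynomial-time algorithm attains $13/4+\epsilon$, and no rounding can guarantee a factor below $3$. The best factor known to us was $5$ (Kalhan et al., 2019). The approximation factor for the $\ell_p$ objective, $1<p<\infty$, improves from $5$ to $13/4+\epsilon$ as a consequence, also for unweighted instances.
- **Probability and triangle inequality constraints.** A deterministic $O(n^2)$-time algorithm charges each vertex at most $3$ times the least cost it has in any clustering. Every clustering of minimum total cost has this property too, and for such clusterings the factor $3$ is tight.

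## 1 Introduction

An instance of weighted correlation clustering has a set $V$ of $n$ vertices. Each unordered pair $uv$ has a similarity weight $w^+_{uv}\ge0$ and a difference weight $w^-_{uv}\ge0$. A clustering is a partition of $V$. It pays $c_{uv}=w^-_{uv}$ for a pair that it keeps together and $c_{uv}=w^+_{uv}$ for a pair that it separates.

All instances in this paper satisfy the *probability constraints* $w^+_{uv}+w^-_{uv}=1$. The *unweighted* instances are those with weights in $\{0,1\}$. The *triangle inequality constraints*, assumed only where stated, are $w^-_{uv}\le w^-_{uz}+w^-_{zv}$. They hold in Clustering Aggregation (Gionis et al., 2007), where $w^-_{uv}$ is the fraction of the input clusterings that separate $u$ from $v$.

The classical objective is the total cost. A bound on the total says little about an individual vertex, so we consider
$$cost(v)=\sum_{u\ne v}c_{uv}.$$
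We compare this quantity with two benchmarks. The first comes from the standard LP, whose variables $x_{uv}=x_{vu}$ satisfy
$$x_{uv}\le x_{uz}+x_{zv},\qquad 0\le x_{uv}\le1,\qquad x_{vv}=0. \tag{1}$$
The fractional cost of $v$ is
$$lp_x(v)=\sum_{u\ne v}\big(x_{uv}w^+_{uv}+(1-x_{uv})w^-_{uv}\big).$$
Each clustering gives a $0/1$ solution of (1) with $lp_x(v)=cost(v)$. The second benchmark is
$$lb(v)=\sum_{u\ne v}\min\{w^+_{uv},w^-_{uv}\},$$
which is what $v$ would pay if it could choose the clustering by itself. We look for one clustering in which every vertex is within a factor $\alpha$ of its benchmark.

### 1.1 Related works

Bansal et al. (2004) introduced correlation clustering. For the total cost of unweighted instances, roundings of (1) gave the factors $4$ (Charikar et al., 2005), $2.5$ (Ailon et al., 2008) and $2.06$ (Chawla et al., 2015). Stronger relaxations have recently given a factor just below $4/3$ (Azizeddin and Kipouridis, 2027). For Clustering Aggregation, Azgor et al. (2026) obtain $1.21+\epsilon$.

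Our starting point is the work of Ostovari and Zarei (2025). Their $O(n^2)$-time algorithm QuickCluster has expected total cost at most $3$ times the LP value under probability constraints, and $1.6$ times the LP value when the triangle inequality is added. We ask what can be promised to each vertex in these two settings.

Per-vertex rounding was introduced by Puleo and Milenkovic (2016), who proved $cost(v)\le48\,lp_x(v)$ for unweighted instances. Charikar et al. (2017) lowered the factor to $7$, and Kalhan et al. (2019) to $5$. Such a rounding approximates every $\ell_p$ norm of the vector of vertex costs. To our knowledge, $5$ is still the best published factor for general $p$.

For $p=\infty$ and unweighted instances, direct arguments give $4$ (Heidrich et al., 2024) and $3+\epsilon$ (Cao et al., 2025). These bound the largest cost and are not per-vertex roundings. Davies et al. (2024) find one clustering that is within a constant factor for all $\ell_p$ norms at once.

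Under the triangle inequality, the Balls algorithm of Gionis et al. (2007) is a $3$-approximation for the total cost. In this setting $x=w^-$ satisfies (1) and has $lp_x(v)\le2\,lb(v)$. The rounding of Kalhan et al. therefore gives $cost(v)\le10\,lb(v)$.

### 1.2 Our Contributions

Our main result, Theorem 5, is a per-vertex rounding with factor $13/4$. Theorem 10 shows that no factor below $3$ is possible.

The earlier roundings repeatedly remove a ball around a chosen center. We instead remove a local maximum of the set function
$$F(K)=2|K|-\sqrt{\sum_{u,u'\in K}\max\{1+y_{uu'},\,2y_{uu'}\}},\qquad y=\tfrac{13}{4}x .$$
Its value at a local maximum dominates $\sum_u\max\{1-y_{uv},0\}$ for every remaining vertex $v$. Up to scaling, this sum is the score by which Kalhan et al. select centers. Local maximality also prevents the cluster from having two distant parts.

Under the triangle inequality we obtain the factor $3$ against $lb(v)$ without an LP (Theorem 7). This guarantee does not conflict with the classical objective: every optimal clustering has it, and any clustering can be given the factor $3+\epsilon$ without increasing its total cost (Theorem 8).

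**Table 1.** Factors that hold for all vertices simultaneously.

| Constraints | Benchmark | Previous | This paper | Lower bound |
|---|---|---|---|---|
| Probability | $lp_x(v)$ | $5$ | $13/4+\epsilon$, polynomial time | $3$ |
| Probability and triangle inequality | $lb(v)$ | $10$, as derived above | $3$, time $O(n^2)$ | $1+2/\sqrt3>2.154$ |

## 2 Our Clustering Algorithms

Both algorithms keep a set $U$ of unclustered vertices, initially $V$, and remove one cluster from it at a time. We first give a condition under which a cluster is safe to remove. We write $t_+=\max\{t,0\}$.

Suppose that each pair has a budget $\beta_{uv}$ and a length $y_{uv}$, with $y_{vv}=0$. Suppose also that functions $\psi$ and $\chi$, with $\chi(0)=0$, satisfy
$$w^+_{uv}-\beta_{uv}\le\psi(y_{uv}),\qquad w^-_{uv}-\beta_{uv}\le-\chi(y_{uv}). \tag{2}$$
A nonempty set $K\subseteq U$ is *good in $U$* if:

1. every $v\in K$ satisfies $\sum_{u\in U\setminus K}\psi(y_{uv})\le\sum_{u\in K}\chi(y_{uv})$, and
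2. every $v\in U\setminus K$ satisfies $\sum_{u\in K}\psi(y_{uv})\le0$.

**Theorem 1.** *If every removed cluster is good in the current set $U$, then $cost(v)\le\sum_{u\ne v}\beta_{uv}$ for all $v$. The same holds if the process outputs all of $U$ as singletons at a moment when $\sum_{u\in U\setminus\{v\}}\psi(y_{uv})\le0$ for every $v\in U$.*

*Proof.* Sum $c_{uv}-\beta_{uv}$ over $u\ne v$ and use (2). Each cluster removed before $v$ contributes at most $0$, by condition 2. The vertices still present when $v$ is removed contribute at most $0$ in total, by condition 1 or by the stopping assumption. ∎

### 2.1 Probability constraints

Let $x$ satisfy (1). Put $\alpha=13/4$ and $y=\alpha x$, and let $\beta_{uv}$ be $\alpha$ times the fractional cost of the pair $uv$. Define
$$\psi(t)=\max\{1-t,\ t-\tfrac{13}4\},\qquad \chi(t)=\min\{t,\ \tfrac94-t\}.$$
If $w^+_{uv}=1$ then $\beta_{uv}=y_{uv}$, and if $w^-_{uv}=1$ then $\beta_{uv}=\frac{13}{4}-y_{uv}$. In both cases (2) is immediate, and it extends to all weights by linearity.

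For $K\subseteq U$ let
$$g(t)=\max\{1+t,\,2t\},\qquad W(K)=\sum_{u\in K}\sum_{u'\in K}g(y_{uu'}),\qquad F(K)=2|K|-\sqrt{W(K)}.$$
The double sum includes the terms $u=u'$. The *neighbors* of $K$ are the following sets, for all $v\in U$:

- $K\cup\{v\}$ and $K\setminus\{v\}$;
- the ball $N(v)=\{u\in U: y_{uv}\le1\}$;
- $\{u\in K:y_{uv}\le t\}$ and $\{u\in K:y_{uv}>t\}$, for $t\in\{\frac54,\frac{17}8\}$.

We call $K$ *stable* if no neighbor has a larger value of $F$.

```
Algorithm 1: StableCluster(V, y)
  U = V
  while U is not empty:
      K = {an arbitrary vertex of U}
      while K has a neighbor K' with F(K') > F(K):
          K = K'
      output K and set U = U \ K
```

A singleton has $F=1$ and the empty set has $F=0$. The inner loop therefore ends with a nonempty stable set $K$ with $F(K)\ge1$. We show that this set is good.

Let $k=|K|$ and define $R$ by $W(K)=k^2(1+R)^2$. Then
$$F(K)=k(1-R),\qquad 0\le R<1.$$
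Fix $v\in U$, and let $Y=y_{uv}$ for a uniformly random $u\in K$. Put
$$m^+=E(Y-1)_+,\qquad m^-=E(1-Y)_+ .$$

For $t\in\{\frac54,\frac{17}8\}$, the *split at $t$* divides $K$ into $T=\{Y\le t\}$ and $B=\{Y>t\}$. When both parts are nonempty, we write
$$q=\frac{|T|}k,\quad p=\frac{|B|}k,\quad E[Y\mid T]=1-a,\quad E[Y\mid B]=1+b,\quad \gamma=a+b .$$
The number $a$ may be negative.

**Lemma 2.** *The stable set $K$ has the following properties.*

*(a) $\sum_{u\in U}(1-y_{uv})_+\le k(1-R)$.*

*(b) If $v\in K$ then $m^+-\frac12m^-\le R$. If $v\notin K$ then $m^+-\frac12m^-\ge R$.*

*(c) If both parts of a split are nonempty, then $2pq\max\{\gamma,2\gamma-1\}\le\Phi(R)$, where*
$$\Phi(r)=2r+r^2-2q(r-p)_+-(r-p)_+^2-2p(r-q)_+-(r-q)_+^2 .$$

*Proof.* (a) For $s,t\in[0,1]$ we have $g(s+t)\le(1+s)(1+t)$, because $st\ge0$ and $(1-s)(1-t)\ge0$. Since $g$ is increasing, the triangle inequality gives
$$W(N(v))\le\Big(\sum_{u\in N(v)}(1+y_{uv})\Big)^2.$$
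Hence $\sum_{u\in N(v)}(1-y_{uv})\le F(N(v))\le F(K)$.

(b) Note that $Eg(Y)=2+2m^+-m^-$, and write $W=W(K)$. If $v\notin K$, then $F(K\cup\{v\})\le F(K)$ says that
$$\sqrt{W+2kEg(Y)+1}\ge\sqrt W+2 .$$
Squaring gives $Eg(Y)\ge2(1+R)$. If $v\in K$ and $k\ge2$, then $F(K\setminus\{v\})\le F(K)$ says that
$$\sqrt{W-2kEg(Y)+1}\ge\sqrt W-2\ge0 .$$
Squaring gives $Eg(Y)\le2(1+R)$. If $K=\{v\}$, the claim holds because $m^+=0$.

(c) Since $g\ge1$, we have $\sqrt{W(T)}\ge kq$. Since $F(T)\le F(K)$, we also have $\sqrt{W(T)}\ge k(q+R-p)$. The same reasoning applies to $B$, so
$$\sqrt{W(T)}\ge k\big(q+(R-p)_+\big),\qquad \sqrt{W(B)}\ge k\big(p+(R-q)_+\big).$$
By the triangle inequality, the average of $y_{uu'}$ over $T\times B$ is at least $\gamma$. As $g$ is convex and increasing,
$$(1+R)^2\ge\big(q+(R-p)_+\big)^2+\big(p+(R-q)_+\big)^2+2pq\,g(\gamma).$$
Expanding and using $1-p^2-q^2=2pq$ proves (c). ∎

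The function $\Phi$ is continuous on $[0,1]$, with $\Phi(0)=0$, $\Phi(1)=6pq$ and
$$\Phi'(r)=\begin{cases}2+2r & \text{if } r<\min\{p,q\},\\ 4\min\{p,q\} & \text{if } \min\{p,q\}<r<\max\{p,q\},\\ 2-2r & \text{if } r>\max\{p,q\}.\end{cases} \tag{3}$$

**Lemma 3.** *Every $v\in K$ satisfies condition 1.*

*Proof.* We first prove
$$E(Y-\tfrac54)_+\le R. \tag{4}$$
Split at $\frac54$. The part $T$ contains $v$, and (4) is trivial if $B$ is empty. So let both parts be nonempty, and suppose that (4) fails. This means that $p(b-\frac14)>R$.

The function $(t-1)_+-\frac12(1-t)_+$ equals $t-1$ for $t\ge1$ and is at least $\frac12(t-1)$ everywhere. Lemma 2(b) therefore gives $pb-\frac12qa\le R$. It follows that $qa>\frac p2$, and so
$$\gamma>\frac Rp+\frac14+\frac p{2q}.$$
Let $D(r)=\Phi(r)-4qr$. The two bounds in Lemma 2(c) now give
$$\Phi(R)-2qR>p^2+\tfrac12pq, \tag{5}$$
$$D(R)>2p^2-pq. \tag{6}$$
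By (3), $D$ is convex on $[0,\min\{p,q\}]$ and nonincreasing afterwards. There are three cases.

- Let $p>q$. Then $D(0)=0$ and $D(q)=2pq-q^2$. Both are at most $2p^2-pq$, the second because $(2p-q)(p-q)\ge0$. This contradicts (6).
- Let $p\le q$ and $R\ge p/2$. Then $D(p/2)=\frac54p^2-pq$ and $D(p)=3p^2-2pq$. Both are at most $2p^2-pq$, which contradicts (6).
- Let $p\le q$ and $R<p/2$. Then $\Phi(R)-2qR=2pR+R^2\le\frac54p^2\le p^2+\frac12pq$, which contradicts (5).

This proves (4). Checking the ranges $t\le1$, $1\le t\le\frac54$ and $t\ge\frac54$ shows that
$$\chi(t)+(1-t)_+\ge1-(t-\tfrac54)_+ .$$
Sum this over $K$, and apply (4) and Lemma 2(a):
$$\sum_{u\in K}\chi(y_{uv})+\sum_{u\in K}(1-y_{uv})_+\ \ge\ k(1-R)\ \ge\ \sum_{u\in U}(1-y_{uv})_+ .$$
Condition 1 follows, since $\psi(t)\le(1-t)_+$ on $[0,\frac{13}4]$. ∎

**Lemma 4.** *Every $v\in U\setminus K$ satisfies condition 2.*

*Proof.* Let $\Delta=EY-1=m^+-m^-$. Since $\psi(t)=1-t+2(t-\frac{17}8)_+$, the claim $E\psi(Y)\le0$ is equivalent to
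$$E(Y-\tfrac{17}8)_+\le\Delta/2. \tag{7}$$

*Step 1: bounds on $R$.* Let $Y'$ be an independent copy of $Y$. By the triangle inequality and $t\le g(t)-1$,
$$E|Y-Y'|\le(1+R)^2-1\le3R.$$
On the other hand,
$$E|Y-Y'|\ge E|Y-EY|=2E(Y-EY)_+=2E(EY-Y)_+ .$$
This is at least $2m^+$ if $EY\le1$, and at least $2m^-$ if $EY\ge1$. Hence $\min\{m^+,m^-\}\le\frac32R$.

If $m^+<m^-$, Lemma 2(b) would give $R<\frac12m^+\le\frac34R$, which is impossible. So $\Delta\ge0$ and $m^-\le\frac32R$. Lemma 2(a) also gives $m^-\le1-R$. Lemma 2(b) reads $R\le\Delta+\frac12m^-$, and substituting the two bounds on $m^-$ yields
$$R\le4\Delta,\qquad R\le\frac{1+2\Delta}3. \tag{8}$$

*Step 2: the easy cases.* Split at $\frac{17}8$. If $B$ is empty, (7) holds because $\Delta\ge0$. If $T$ is empty, then $\psi(Y)\le0$ always.

Let both parts be nonempty. By (3), $\Phi(R)\le\Phi(1)=6pq$, so Lemma 2(c) gives $\gamma\le2$. We have
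$$E\psi(Y)=qa-p(\tfrac94-b)=(q-p)a-p(\tfrac94-\gamma).$$
If $a\le0$, the first expression is at most $0$, since $b\le\frac94$. If $a>0$ and $p\ge q$, the second is at most $0$.

We may thus assume $a>0$ and $p<q$. Then $\Delta=p\gamma-a<1$. Moreover $E[Y\mid B]=EY+q\gamma$, so
$$E(Y-\tfrac{17}8)_+=p\big(\Delta+q\gamma-\tfrac98\big). \tag{9}$$

*Step 3: $\frac58\le\Delta<1$.* By $\gamma\le2$, the right side of (9) is at most
$$p\big(\Delta+\tfrac78-2p\big)\le\tfrac18\big(\Delta+\tfrac78\big)^2.$$
This convex function of $\Delta$ is below $\Delta/2$ at $\Delta=\frac58$ and at $\Delta=1$. So (7) holds.

*Step 4: $0\le\Delta\le\frac58$.* We have
$$\Phi(R)\le2R+R^2-2q(R-p)-(R-p)^2=4pR+2pq-p^2 .$$
This is clear for $R\ge p$. For $R<p$ it holds because $(R-p)(2q+R-p)\le0$. Lemma 2(c) now gives $q\gamma\le1+R-\frac54p$.

Put $s=\Delta+R-\frac18$. The right side of (9) is at most
$$p\big(s-\tfrac54p\big)\le\tfrac15s_+^2 .$$
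If $\Delta\le\frac1{40}$, the first bound in (8) gives $s\le0$, and (7) holds. Otherwise the second bound in (8) gives $s\le\frac53(\Delta+\frac18)$, and
$$\tfrac15s_+^2-\tfrac\Delta2\ \le\ \tfrac59\big(\Delta+\tfrac18\big)^2-\tfrac\Delta2\ =\ \tfrac59\big(\Delta-\tfrac1{40}\big)\big(\Delta-\tfrac58\big)\ \le\ 0 .$$
So (7) holds in every case. ∎

**Theorem 5.** *Consider an instance with probability constraints and a solution $x$ of (1). There is a clustering with*
$$cost(v)\le\tfrac{13}4\,lp_x(v)\qquad\text{for every } v\in V.$$
*For rational $x$ and $0<\epsilon\le\frac12$, a clustering with factor $\frac{13}4+\epsilon$ can be found deterministically, in time polynomial in the input size and $1/\epsilon$. Both clusterings depend only on $x$ (and $\epsilon$), and not on the weights.*

*Proof.* The first claim follows from Theorem 1 and Lemmas 3 and 4.

For the second, let $M=4\lceil n/\epsilon\rceil$ and run Algorithm 1 on $y'_{uv}=\lceil My_{uv}\rceil/M$. Rounding up preserves the triangle inequality, and $y'\le\frac{13}4$ because $4$ divides $M$. Thus $y'/\alpha$ satisfies (1).

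Now $W(K)$ is a multiple of $1/M$ and is at most $7n^2$. Since $F(K)$ is determined by $|K|$ and $W(K)$, it takes $O(Mn^3)$ values. This bounds the number of iterations of each inner loop. An iteration examines $O(n)$ neighbors, and values of $F$ can be compared exactly by squaring. So the running time is polynomial.

The output satisfies
$$cost(v)\le\alpha\,lp_{y'/\alpha}(v)\le\alpha\,lp_x(v)+\frac nM\le\alpha\,lp_x(v)+\frac\epsilon4 .$$
For an unweighted instance, $cost(v)$ is either $0$ or at least $1$. In both cases $(1-\frac\epsilon4)\,cost(v)\le\alpha\,lp_x(v)$, which implies $cost(v)\le(\alpha+\epsilon)\,lp_x(v)$.

The algorithm never reads the weights, and both sides of the last inequality are linear in them. Every instance with probability constraints is a convex combination of unweighted instances, so the inequality holds for it too. ∎

**Corollary 6.** *For instances with probability constraints and fixed $\epsilon>0$, the following can be done in polynomial time.*

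*(a) Given rational bounds $t_v$, either find a clustering with $cost(v)\le(\frac{13}4+\epsilon)t_v$ for all $v$, or certify that no clustering has $cost(v)\le t_v$ for all $v$.*

*(b) Approximate the minimum $\ell_p$ norm of $(cost(v))_{v\in V}$ within $\frac{13}4+\epsilon$, for any fixed $p\in[1,\infty]$. The same holds for any monotone norm, symmetric or not, for which $\|(lp_x(v))_v\|$ can be minimized over (1) in polynomial time within any constant factor above $1$.*

*Proof.* For (a), add the linear constraints $lp_x(v)\le t_v$ to (1), and round a feasible solution if there is one. For (b), minimizing $\|(lp_x(v))_v\|$ over (1) is a convex relaxation of the problem. For $\ell_p$ norms it can be solved to the required accuracy in polynomial time. Round a near-optimal solution by Theorem 5, with a smaller $\epsilon$, and use monotonicity of the norm. ∎

### 2.2 Probability and triangle inequality constraints

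In this subsection we write $d=w^-$, with $d_{vv}=0$. We use the lengths $d_{uv}$ and the budgets $3\min\{d_{uv},1-d_{uv}\}$. Then (2) holds with equality for
$$\psi(t)=\max\{1-4t,\ 2t-2\},\qquad\chi(t)=\min\{2t,\ 3-4t\}.$$

Algorithm 2 removes balls of radius $\frac12$, as Charikar et al. (2005) and Gionis et al. (2007) do. It uses a different test for the center, and it postpones all singletons to the end.

```
Algorithm 2: BallCluster(V, d)
  U = V
  while some z in U has  sum over u in U of psi(d(z,u)) >= 0:
      output K = {u in U : d(z,u) <= 1/2} and set U = U \ K
  output every vertex of U as a singleton
```

**Theorem 7.** *Under probability and triangle inequality constraints, Algorithm 2 runs in $O(n^2)$ time and gives $cost(v)\le3\,lb(v)$ for every $v$.*

*Proof.* The sums in the test can be updated in $O(n)$ time per removed vertex, which gives the running time. By Theorem 1, it remains to show that each ball $K$ is good.

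Fix $v\in U$ and let $D=d_{zv}$. For $u\in U$ write $a=d_{zu}$ and $b=d_{vu}$, so that $|a-D|\le b\le a+D$. Note that $\psi(a)=1-4a$ for $u\in K$, and $\psi(a)=2a-2\le0$ for $u\notin K$.

- Let $D\le\frac14$. For $u\in K$ we have $b\le\frac34$, so $\chi(b)\ge0$. For $u\notin K$ we have $b>\frac14$, so $\psi(b)\le0$. Condition 1 follows.
- Let $\frac14<D\le\frac12$, and put $c=2D$. For $u\in K$,
$$2b\ge2D-2a\ge c\psi(a),\qquad 3-4b-c\psi(a)\ge(1-2D)(3-4a)\ge0 .$$
So $\chi(b)\ge c\psi(a)$. For $u\notin K$, we have $2b-2\le0\le-c\psi(a)$ and $1-4b+c\psi(a)\le1-4a(1-D)\le0$. So $-\psi(b)\ge c\psi(a)$. Summing over $U$ and using the test gives condition 1.
- Let $\frac12<D\le\frac34$, and put $c=2-2D\ge\frac12$. For $u\in K$,
$$2b-2\le2a-c\le-c\psi(a),\qquad 1-4b+c\psi(a)\le(1-2D)(3-4a)\le0 .$$
Hence $\sum_K\psi(b)\le-c\sum_K\psi(a)\le-c\sum_U\psi(a)\le0$, which is condition 2.
- Let $D>\frac34$. Every $u\in K$ has $b>\frac14$, so $\psi(b)\le0$ and condition 2 holds. ∎

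The next theorem combines this guarantee with a small total cost.

**Theorem 8.** *Assume probability and triangle inequality constraints.*

*(a) Every clustering of minimum total cost has $cost(v)\le3\,lb(v)$ for all $v$.*

*(b) For $0<\epsilon\le1$, any clustering can be changed in $O(n^3/\epsilon)$ time into one with $cost(v)\le(3+\epsilon)\,lb(v)$ for all $v$, without increasing the total cost.*

*Proof.* Suppose that some vertex $v$ has $\eta=cost(v)-3\,lb(v)>0$. We find a move that relocates $j\ge1$ vertices and lowers the total cost by at least $j\eta/4$.

Let $K_0,K_1,\dots$ be the clusters after deleting $v$, where $K_0$ is the possibly empty rest of the cluster of $v$. Put
$$s_i=\sum_{u\in K_i}(1-2d_{uv}),\qquad A=\max\{0,s_0,s_1,\dots\}.$$
Then $\eta=\sum_{u\ne v}\psi(d_{uv})-s_0$. If $A\ge s_0+\eta/2$, moving $v$ to its best cluster, or to a singleton, saves at least $\eta/2$. So assume that $\sum_{u\ne v}\psi(d_{uv})>A+\eta/2$.

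Let $S_i=\{u\in K_i:d_{uv}\le\frac12\}$, $B_i=K_i\setminus S_i$ and $p_i=|S_i|$. Let $\mu_i$ be the average of $d_{uv}$ over $S_i$, and let $I=\{i:p_i>0,\ \mu_i\le\frac14\}$. For $i\in I$ put
$$g_i=p_i(1-4\mu_i),\qquad h_i=\sum_{u\in B_i}(2-2d_{uv})\ge0 .$$
Clusters outside $I$ contribute at most $0$ to $\sum_u\psi(d_{uv})$. Hence
$$\sum_{i\in I}(g_i-h_i)>A+\eta/2. \tag{10}$$

Form a new cluster from $v$ and all $S_i$ with $i\in I$, and let $P=\sum_{i\in I}p_i$. By the triangle inequality, joining these sets to each other saves at least
$$\sum_{i<i'\text{ in }I}p_ip_{i'}(1-2\mu_i-2\mu_{i'})=\frac12\sum_{i\in I}g_i(P-p_i).$$
Separating $S_i$ from $B_i$ adds at most
$$p_i\sum_{u\in B_i}(1-2d_{uv}+2\mu_i)\ \le\ \frac{p_i}2\Big(h_i+\sum_{u\in B_i}(1-2d_{uv})\Big)\ \le\ \frac{p_i}2(h_i+s_i-g_i).$$
Now use $s_i\le A$, $p_i\le P$ and (10). The pairs that avoid $v$ save at least
$$\frac P2\Big(\sum_{i\in I}(g_i-h_i)-A\Big)>\frac{P\eta}4 .$$
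The pairs that contain $v$ save at least $\sum_{i\in I}g_i-s_0>\eta/2$. This is the required move, with $j=P+1$, and (a) follows.

For (b), apply such moves while some vertex has $\eta>\epsilon/6$. The total cost starts below $n^2$, so there are $O(n^2/\epsilon)$ relocations. Finding the moves and updating the vertex costs takes $O(n)$ time per relocation.

At the end, consider a vertex with $\eta>0$. Some pair at this vertex has $c_{uv}>3\min\{c_{uv},1-c_{uv}\}$, so $cost(v)>\frac34$. Therefore $3\,lb(v)>\frac34-\frac16>\frac12$, and $\eta\le\epsilon/6<\epsilon\,lb(v)$. ∎

Applied to the output of QuickCluster, Theorem 8(b) gives expected total cost at most $1.6$ times the optimum, together with the factor $3+\epsilon$ at every vertex. It applies equally to any other algorithm for the total cost.

## 3 Lower Bounds for $\alpha$

Our lower bounds use one family of metrics. Let $Z=\{z_1,\dots,z_j\}$ and $X=\{1,\dots,N\}^j$, and let $q\in(0,1)$ be such that $qN$ is an integer. Call $z_i$ and $u\in X$ *close* if $u_i\le qN$.

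For $\delta\le\frac23$, define $D_\delta$ on $Z\cup X$ as follows:

- $D_\delta=\delta/2$ on close pairs;
- $D_\delta=3\delta/2$ on the other pairs between $Z$ and $X$;
- $D_\delta=\delta$ on pairs inside $Z$ or inside $X$.

This is a metric with values in $[0,1]$. For $\delta=\frac23$ its distances are those used by Chawla et al. (2015) in their integrality gap for bipartite graphs.

**Lemma 9.** *Suppose that $w^-=\omega_1$ on close pairs and $w^-=\omega_2$ on the other pairs between $Z$ and $X$, where $q\omega_1+(1-q)\omega_2=\frac12$. Then in every clustering some $z_i$ has $cost(z_i)\ge|X|\big(\frac12-\frac1{\sqrt j}\big)$.*

*Proof.* For uniform $u\in X$, the variables $\xi_i=1-2w^-_{z_iu}$ are independent, have mean $0$ and lie in $[-1,1]$. The clustering partitions the indices of $Z$ into groups $J_1,J_2,\dots$, and each $u$ shares a cluster with at most one group. Counting only the pairs between $Z$ and $X$,
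$$\frac1{|X|}\sum_i cost(z_i)\ \ge\ \frac j2-E\max_r\Big|\sum_{i\in J_r}\xi_i\Big|\ \ge\ \frac j2-\Big(\sum_rE\Big(\sum_{i\in J_r}\xi_i\Big)^2\Big)^{1/2}\ \ge\ \frac j2-\sqrt j .$$
Dividing by $j$ proves the lemma. ∎

**Theorem 10.** *For every $\alpha<3$ there are an unweighted instance and a solution $x$ of (1) such that every clustering has a vertex with $cost(v)>\alpha\,lp_x(v)$.*

*Proof.* Take $N=2$, $q=\frac12$ and $x=D_{2/3}$. Let $w^-=0$ on close pairs and $w^-=1$ on all other pairs. Then $lp_x(z_i)=|X|/6+(j-1)/3$. By Lemma 9, the ratio is at least $3-o(1)$ as $j\to\infty$. ∎

**Theorem 11.** *The following hold for instances with probability and triangle inequality constraints.*

*(a) For every $\alpha<1+2/\sqrt3$, there is an instance in which every clustering has a vertex with $cost(v)>\alpha\,lb(v)$.*

*(b) For every $\alpha<3$, there is an instance in which every clustering of minimum total cost has such a vertex.*

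*Proof.* (a) Take a rational $q\in(\frac12,\frac34)$, let $\delta=1/(3-2q)$, and set $w^-=D_\delta$. Lemma 9 applies, and
$$lb(z_i)\le|X|\Big(\frac{q\delta}2+(1-q)\Big(1-\frac{3\delta}2\Big)\Big)+j=|X|\,\frac{3\delta^2-3\delta+1}{2\delta}+j .$$
As $j\to\infty$, the ratio is at least $\delta/(3\delta^2-3\delta+1)-o(1)$. This tends to $1+2/\sqrt3$ as $\delta\to1/\sqrt3$.

(b) Take $k$ vertices at mutual distance $\delta=\frac12+\theta$, where $\theta>0$ is small, and a vertex $v$ at distance $\delta/2$ from each of them. Suppose that the cluster of $v$ contains $r$ other vertices. Breaking it into singletons saves
$$\theta r(r-1)-r(1-\delta),$$
which is positive when $r>1+1/(2\theta)$. So in an optimal clustering, $r$ is bounded independently of $k$. As $k\to\infty$, the ratio $cost(v)/lb(v)$ tends to $(2-\delta)/\delta$, which tends to $3$ as $\theta\to0$. ∎

## 4 Conclusion

Under probability constraints, the best factor for per-vertex rounding of the standard LP lies between $3$ and $13/4$. We have not determined it exactly. The lower bound concerns roundings of this LP and is not a hardness result for the $\ell_p$ objectives.

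With the triangle inequality, the worst-case factor of optimal clusterings against $lb(v)$ is exactly $3$. For arbitrary clusterings, the best factor lies between $1+2/\sqrt3$ and $3$, and its value also remains open.
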